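# The Optimal Lipschitz Constant of Constraint-by-Constraint Feasible-Set Reshaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible-set reshaping makes a quadratic programming (QP) safety controller Lipschitz by replacing each collision-avoidance half-space with a polyhedron whose normals come from a fixed positive basis. This paper asks how large the Lipschitz constant must be when little of each half-space is given up, and whether another replacement can do better. We consider a velocity-controlled agent in $\mathbb R^n$, $n\ge3$. We allow every rule that replaces each half-space, separately from the others, by a convex subset that contains the origin and is locally Lipschitz in the obstacle position. When the lost velocity margin, a Lipschitz function of the bearing, has small mean $\varepsilon$, the optimal Lipschitz constant is of order $\varepsilon^{-(n-1)}$. The lower bound already appears as an acceleration demanded among $n$ fixed, separated obstacles under a constant command. The upper bound holds for any number of obstacles and is attained by a constant matrix of integer directions. Moreover, no sufficiently accurate rotation-equivariant rule gives a Lipschitz controller. If the margin must be at most $\varepsilon$ at every bearing, we show only that the exponent lies between $n-1$ and $n$.

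## I. Introduction

A safety controller for a mobile agent is commonly obtained by projecting a velocity command onto the half-spaces supplied by control barrier functions [2]. The projection changes the command as little as possible. With several constraints, however, it can fail to be Lipschitz in the state, even under strict feasibility [3], [5]. This matters when the velocity is produced by an actuator, whose tracking error grows with the rate of change of its reference.

Wu, Liu, Egerstedt and Jiang [1] addressed the problem by feasible-set reshaping. Each half-space is replaced by a polyhedron with normals taken from a constant matrix, any $n$ rows of which are independent. Hager's theorem [4] then gives a Lipschitz constant, which enters a small-gain analysis. The technique has been extended to cascaded systems [6] and quadratic constraints [7], and [6] expresses the constant through the least singular values of submatrices. Agrawal, Lee and Panagou [8] shrink the feasible set to a ball instead. They conjecture that a less conservative intersection of balls, one per constraint, is also Lipschitz. Computing the Lipschitz constant of a given parametric QP is hard in general [9].

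Two questions about this design seem not to have been asked. *How fast must the Lipschitz constant grow as the reshaped sets approach the original half-spaces? Could a curved, state-dependent or frame-free reshaping do better than a constant matrix?*

This paper answers both for $n\ge3$, in the class of convex constraint-by-constraint rules of Definition 1, with accuracy averaged over bearings. The optimal growth is $\varepsilon^{-(n-1)}$, and a constant matrix attains it. Our matrix has many exactly dependent rows, so it does not satisfy the independence condition of [1]. An accurate rule that commutes with rotations is never Lipschitz, and so the conjecture in [8] fails even under strict feasibility. To our knowledge, these are the first lower bounds that apply to all such rules, and the first design of optimal order.

The closest quantitative result is that of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [10]; see also [11]. In fixed dimension, the number of non-collinear columns of a matrix is at most linear in its circuit imbalance. Thus a constant matrix with many directions has an ill-conditioned submatrix. This does not show that a controller ever meets the submatrix, and it does not cover curved or state-dependent sets. We extract a dense family of moving normals from an arbitrary rule, and then find nearly dependent normals in prescribed, well-separated directions. The second step combines an $L^2$ argument in the style of work on Heilbronn's problem [12], [13] with incidence counting in the style of [14]–[16]. The upper bound uses the flatness theorem [17].

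Section II formulates the problem, and Section III illustrates the difficulty. Section IV gives the design and the main results, which are proved in Section V. Section VI compares them with a joint treatment of the constraints, and Section VII concludes. Two incidence lemmas are proved in the Appendix.

### Notations

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $r_+=\max\{r,0\}$. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S$. The support function of $\mathcal K$ is $h_{\mathcal K}$. Throughout, $n\ge3$ and $d=n-1$. The constants $c,C>0$ depend only on $n$ and the function $\alpha$ below, and may change from line to line.

## II. Problem Formulation and Preliminaries

Consider an agent $\dot p=v$ in $\mathbb R^n$. Let $q_j=p_j-p$, $j=1,\dots,m$, be the relative positions of obstacles or other agents. Units are chosen so that the safety distance and the bound on the velocity command $u$ both equal one. An obstacle at $q\in\mathcal Q=\{q:|q|\ge1\}$ imposes the constraint

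$$\hat q^Tv\le\alpha(|q|).\tag{1}$$

**Assumption 1.** The function $\alpha$ is continuously differentiable on $[1,\infty)$, with $\alpha(1)=0$ and $0<\alpha'\le\bar\alpha$ for some constant $\bar\alpha$.

The choices used in the simulations of [1] are multiples of $1-1/r$ and satisfy this assumption.

### A. Reshaping Rules

**Definition 1.** A *rule* $\mathcal R$ assigns to each $q\in\mathcal Q$ a closed convex set with

$$0\in\mathcal R(q)\subseteq\{v\in\mathbb B:\hat q^Tv\le\alpha(|q|)\},$$

and is locally Lipschitz in the Hausdorff distance on $\{|q|>1\}$. Its controller is

$$\pi(u;q_1,\dots,q_m)=\operatorname*{argmin}_{v\in\mathcal R(q_1)\cap\dots\cap\mathcal R(q_m)}|v-u|,\qquad u\in\mathbb B.$$

**Remark 1.** Since zero is feasible, the projection has norm at most $|u|$. Intersecting the sets with $\mathbb B$ therefore does not change the controller. The design in [1], with its relaxation parameter held at the nominal value, is a rule. We work on $\mathcal Q$, where neither relaxation nor braking is needed for feasibility.

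### B. Characterization of Accuracy

A *margin* of $\mathcal R$ is a $1$-Lipschitz function $e:\mathbb S\to[0,\infty)$ such that

$$\{v\in\mathbb B:\hat q^Tv\le\alpha(|q|)-e(\hat q)\}\subseteq\mathcal R(q)\quad\text{for all }q\in\mathcal Q.\tag{2}$$

The rule is *$\varepsilon$-accurate* if it has a margin with $\int e\,d\sigma\le\varepsilon$. It is *uniformly $\varepsilon$-accurate* if the constant $\varepsilon$ is a margin. The mean is the expected margin for an obstacle whose bearing is uniformly distributed relative to the controller's frame.

### C. Characterization of Regularity

Let $L(\mathcal R)\in[0,\infty]$ be the least constant such that

$$|\pi(u;q_1,\dots,q_m)-\pi(u;q_1',\dots,q_m')|\le L(\mathcal R)\max_j|q_j-q_j'|$$

for all $m$, all $u\in\mathbb B$ and all $q_j,q_j'\in\mathcal Q$. If $L(\mathcal R)<\infty$, the Lipschitz condition in Definition 1 is automatic, because $\pi(v;q)=v$ for $v\in\mathcal R(q)$.

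For lower bounds we use a smaller quantity. A *separated scene* consists of $n$ points $q_0,\dots,q_d$ with $|q_i|>1$ and $|q_i-q_j|>1$ for $i\ne j$. The *peak acceleration* is

$$\Lambda(\mathcal R)=\sup\ \liminf_{t\downarrow0}\frac{|\pi(u;q_0-tv,\dots,q_d-tv)-v|}{t},\qquad v=\pi(u;q_0,\dots,q_d),$$

where the supremum is over $u\in\mathbb B$ and separated scenes. Here the obstacles are at rest, the command is constant, and the agent moves with its own reference velocity. Since $|v|\le1$, we have $\Lambda(\mathcal R)\le L(\mathcal R)$.

## III. Limitations of Standard Designs

The first example shows that near dependence of the normals is harmful in a way that exact dependence is not.

**Example 1.** In $\mathbb R^3$, consider the constraints $v_1\pm v_2\le\frac12+t$ and $v_1+\Delta v_3\le\frac12-t$, with $\Delta>0$. Take a command inside the normal cone at their common vertex at $t=0$. For small $t$, the QP solution is $(\frac12+t,0,-2t/\Delta)$. It moves at speed at least $2/\Delta$, although zero is strictly feasible. If $\Delta=0$, the solution is Lipschitz in $t$ with a moderate constant. ◇

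One might hope to avoid the effect by rounding the constraints.

**Example 2.** For $\varepsilon\ge0$, consider the rules defined in $\mathbb B$ by

$$\hat q^Tv+\varepsilon|v|\le\alpha(|q|)\qquad\text{or}\qquad\hat q^Tv+\varepsilon|v|^2\le\alpha(|q|).$$

Both are uniformly $\varepsilon$-accurate. Both are *equivariant*, meaning that $\mathcal R(Oq)=O\mathcal R(q)$ for every rotation $O$. The case $\varepsilon=0$ is the standard QP, and the second rule is that of [8, Conjecture 1] with feasible point zero. Theorem 2 shows that both have infinite peak acceleration when $\varepsilon$ is small. ◇

## IV. Reshaping with Integer Directions

We use the flatness theorem [17] in the following form. There is a constant $\phi_n\ge1$ such that every convex body $\mathcal K\subset\mathbb R^n$ without integer points satisfies $\max_{x,x'\in\mathcal K}\psi^T(x-x')\le\phi_n$ for some $\psi\in\mathbb Z^n\setminus\{0\}$.

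Let $W=21\phi_n$ and $T\ge W$. The rows of the proposed matrix are the elements of

$$\mathcal Z_T=\{\hat x:x\in\mathbb Z^n,\ 0<|x|\le T\}.$$

For $a\in\mathbb S$, define

$$e_T(a)=\max\Big\{T^{-n/(n-1)},\ \sup_{\psi\in\mathbb Z^n\setminus\{0\}}\frac{W/T-|\psi^Ta|}{|\psi|}\Big\}.\tag{3}$$

Only the finitely many $\psi$ with $|\psi|\le WT^{1/(n-1)}$ affect this value. With $b(q)=\min\{\alpha(|q|),2\}$, set

$$\beta_z(q)=(z^T\hat q)\,b(q)+\big(3|z-\hat q|-e_T(\hat q)\big)_+,\tag{4}$$

$$\mathcal R_T(q)=\{v\in\mathbb B:z^Tv\le\beta_z(q)\text{ for all }z\in\mathcal Z_T\}.$$

The controller is the QP with the constraints $z^Tv\le\min_j\beta_z(q_j)$. The two terms of (4) follow the projection and activation terms of [1], [7]. The new ingredients are the integer directions and the radius (3), which widens where those directions are sparse.

**Theorem 1.** *Let $n\ge3$ and let Assumption 1 hold. There are $c,C,\varepsilon_0>0$, depending only on $n$ and $\alpha$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

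1. *Every $\varepsilon$-accurate rule satisfies*
$$L(\mathcal R)\ge\Lambda(\mathcal R)\ge c\,\varepsilon^{-(n-1)}.$$
*If its linear constraints are given by a constant matrix, the matrix has at least $c\,\varepsilon^{-(n-1)}$ rows.*
2. *For a suitable $T$, the rule $\mathcal R_T$ is $\varepsilon$-accurate, has at most $C\varepsilon^{-(n-1)}$ rows, and satisfies*
$$L(\mathcal R_T)\le C\varepsilon^{-(n-1)}.$$

**Theorem 2.** *Let $n\ge3$ and let Assumption 1 hold. There is $\varepsilon_1>0$, depending only on $n$ and $\alpha$, such that every equivariant $\varepsilon_1$-accurate rule has $\Lambda(\mathcal R)=\infty$.*

**Remark 2.** The tracking bound in [1] depends on the supremum of $|\dot v^*|$, where $v^*$ is the velocity reference. For a Lipschitz controller, Theorem 1 shows that this input reaches order $\varepsilon^{-(n-1)}$ even from zero tracking error. The peak may be brief, and we do not claim that it causes a collision.

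**Remark 3.** With $T=W/\varepsilon$, Propositions 1 and 2 below give a uniformly $\varepsilon$-accurate rule with $L\le C\varepsilon^{-n}$. For uniform accuracy, the optimal exponent therefore lies in $[n-1,n]$. We do not determine it.

## V. Properties of Reshaping Rules and Proofs of the Main Results

Subsections A and B analyze the proposed design. Subsections C–E show that every accurate rule reproduces Example 1 in a separated scene, with $\Delta$ at most of order $\varepsilon^{n-1}$. Subsection F completes the proofs.

### A. Safety and Accuracy of the Proposed Design

**Proposition 1.** *For $T\ge W$, the following properties hold:*

1. *$0\in\mathcal R_T(q)$, and every $v\in\mathcal R_T(q)$ satisfies (1);*
2. *$e_T$ is a margin of $\mathcal R_T$, and $e_T\le W/T$;*
3. *$\int e_T\,d\sigma\le CT^{-n/(n-1)}$.*

*Proof.* By (3), $e_T$ is $1$-Lipschitz and $0<e_T\le W/T\le1$. Write $a=\hat q$, $e=e_T(a)$ and $b=b(q)$.

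**Property 1.** If $z^Ta\ge0$, then $\beta_z\ge0$. Otherwise $|z-a|>\sqrt2$, and $\beta_z\ge-2+3\sqrt2-1>0$. Hence $0\in\mathcal R_T(q)$.

For a unit vector $\omega\perp a$, consider the cylinder

$$\mathcal K=\Big\{ta+y:\ \tfrac T4\le t\le\tfrac T2,\ y\perp a,\ \big|y-\tfrac{eT}{20}\omega\big|\le\tfrac{eT}{40}\Big\}.$$

Let $\psi\ne0$ be an integer vector, with component $\psi^\perp$ orthogonal to $a$. By (3) and $e\le1$, the width of $\mathcal K$ along $\psi$ is

$$\tfrac T4|\psi^Ta|+\tfrac{eT}{20}|\psi^\perp|\ge\tfrac T{20}\big(|\psi^Ta|+e|\psi|\big)\ge\tfrac W{20}>\phi_n.$$

So $\mathcal K$ contains an integer point $x$. It satisfies $|x|\le T$, $\omega^Tx>0$ and $|\hat x-a|\le3e/10$.

Let $\mathcal J=\{z\in\mathcal Z_T:|z-a|\le e/3\}$. Since $\omega$ was arbitrary, the separation theorem puts zero in the convex hull of $\{z^\perp:z\in\mathcal J\}$. As $z^Ta>0$ on $\mathcal J$, we obtain $a=\sum_{\mathcal J}\lambda_zz$ with $\lambda_z\ge0$. On $\mathcal J$ we have $\beta_z=(z^Ta)b$. Thus every $v\in\mathcal R_T(q)$ satisfies

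$$a^Tv\le\sum_{\mathcal J}\lambda_z(z^Ta)b=b\le\alpha(|q|).$$

**Property 2.** Let $v\in\mathbb B$ satisfy $a^Tv\le\alpha(|q|)-e$. Then $a^Tv\le b-e$; when $b=2$, this follows from $e\le1$. Using $z^Ta=1-|z-a|^2/2$ and $b|z-a|\le4$, we get

$$z^Tv-(z^Ta)b\le-e+|z-a|+\tfrac b2|z-a|^2\le3|z-a|-e.$$

Hence $v\in\mathcal R_T(q)$.

**Property 3.** Let $t\ge t_0=T^{-n/(n-1)}$. If $e_T(a)>t$, then some integer $\psi\ne0$ has $|\psi|<W/(Tt)$ and $|\psi^Ta|<W/T$. For fixed $\psi$, the last condition defines a set of measure at most $C/(T|\psi|)$. Therefore

$$\sigma\{e_T>t\}\le\frac CT\sum_{0<|\psi|<W/(Tt)}\frac1{|\psi|}\le CT^{-n}t^{1-n}=C(t_0/t)^{n-1}.$$

Since $n\ge3$, integration over $t\ge t_0$ proves the claim. ∎

### B. Lipschitz Constant of the Proposed Design

The next proof is the standard piecewise-affine argument, which needs no constraint qualification; compare [18].

**Proposition 2.** *$L(\mathcal R_T)\le\sqrt{3n}\,(6+\bar\alpha)\,T^n$.*

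*Proof.* Let $A$ have rows $\mathcal Z_T$. Fix $u$, and let $v(\beta)$ be its projection onto $\{Av\le\beta\}$ for $\beta\ge0$. By the optimality conditions and Carathéodory's theorem, there is a possibly empty set $J$ of independent rows with

$$v=u-A_J^T\lambda,\qquad\lambda\ge0,\qquad A_Jv=\beta_J,\qquad Av\le\beta.$$

For each $J$, the vectors $\beta\ge0$ for which this system is solvable form a closed polyhedron. On it, $v(\beta)$ is affine, with linear part $A_J^T(A_JA_J^T)^{-1}$ acting on $\beta_J$. These finitely many polyhedra cover every segment in $\{\beta\ge0\}$. Hence

$$|v(\beta)-v(\beta')|\le\sqrt n\,\max_J\lambda_{\min}(A_JA_J^T)^{-1/2}\,\|\beta-\beta'\|_\infty.$$

Independent integer vectors have Gram determinant at least one, so $\det(A_JA_J^T)\ge T^{-2n}$. The eigenvalues of $A_JA_J^T$ sum to $|J|$. By the arithmetic–geometric mean inequality, the product of all but the smallest is less than $3$. Thus $\lambda_{\min}(A_JA_J^T)\ge T^{-2n}/3$.

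Finally, $q\mapsto\hat q$ is $1$-Lipschitz on $\mathcal Q$. So each $\beta_z$ is $(6+\bar\alpha)$-Lipschitz, and taking the minimum over obstacles preserves this bound. ∎

### C. Contacts and Acceleration

Let $\mathcal R$ be an arbitrary rule. The set

$$\mathcal O=\{q:|q|>1,\ 0\in\operatorname{int}\mathcal R(q)\}$$

is open. The gauge

$$g(q,v)=\max_{z\in\mathbb S}\frac{z^Tv}{h_{\mathcal R(q)}(z)}$$

is locally Lipschitz on $\mathcal O\times\mathbb R^n$. It is convex and positively homogeneous in $v$, and $\mathcal R(q)=\{v:g(q,v)\le1\}$.

By the theorems of Rademacher and Fubini and by homogeneity, we can fix $w\in\mathbb S$ such that $g$ is differentiable at $(q,w)$ for almost every $q\in\mathcal O$. Define

$$\rho(q)=1/g(q,w)=\max\{s:sw\in\mathcal R(q)\}.$$

Identify $w^\perp$ with $\mathbb R^d$, and write $a(x)=(w+x)/|w+x|$ for $x\in w^\perp$.

A *contact at speed $s\in(0,1)$* is a point $q\in\mathcal O$ such that $\rho(q)=s$ and $g$ is differentiable at $(q,w)$. Put $v=sw$. Euler's identity gives $s\nabla_vg(q,v)=w+x$ for some $x\in w^\perp$. We call $x$ the *normal* of the contact, and $\gamma=-w^T\nabla\rho(q)$ its *rate*. The vector $w+x$ is an outer normal of $\mathcal R(q)$ at $v$. Uniformly for bounded $y$,

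$$g(q-tv,v+ty)=1+\frac ts\big[(w+x)^Ty-s\gamma\big]+o(t).\tag{5}$$

**Proposition 3.** *Let $q_0,\dots,q_d$ be a separated scene of contacts at the same speed $s$, with affinely independent normals $x_0,\dots,x_d$. Suppose that $\gamma_0\le-\kappa<0$ and $\gamma_i\ge0$ for $i\ge1$. Then*

$$\Lambda(\mathcal R)\ge\frac{s\kappa}{\operatorname{dist}(x_0,\operatorname{conv}\{x_1,\dots,x_d\})}.$$

*Proof.* The vectors $\zeta_i=w+x_i$ are linearly independent. Choose $\lambda>0$ so small that $u=v+\lambda\sum_i\zeta_i\in\mathbb B$. Then $\pi(u;q_0,\dots,q_d)=v$.

Let $v(t)=\pi(u;q_0-tv,\dots,q_d-tv)$. If $|v(t)-v|/t\to\infty$ as $t\downarrow0$, there is nothing to prove. Otherwise, let $y$ be any limit point of $(v(t)-v)/t$. Feasibility and (5) give $\zeta_i^Ty\le s\gamma_i$ for all $i$.

Take any $y'$ with $\zeta_i^Ty'<s\gamma_i$ for all $i$. By (5), $v+ty'$ is feasible for small $t$, so $|u-v(t)|^2\le|u-v-ty'|^2$. To first order, this gives $\sum_i\zeta_i^Ty\ge\sum_i\zeta_i^Ty'$. By independence, all the numbers $\zeta_i^Ty'$ can be made arbitrarily close to $s\gamma_i$. Hence $\zeta_i^Ty=s\gamma_i$ for every $i$.

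For any convex coefficients $\mu_1,\dots,\mu_d$, it follows that

$$\Big(\sum_{i\ge1}\mu_ix_i-x_0\Big)^Ty=s\Big(\sum_{i\ge1}\mu_i\gamma_i-\gamma_0\Big)\ge s\kappa.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### D. Accurate Rules Have Many Contacts

We first place one obstacle ahead of the agent and $d$ obstacles to its sides. For $\hat q^Tw>0$, the largest speed along $w$ allowed by (1) is $\rho^0(q)=\alpha(|q|)/\hat q^Tw$. With $r=|q|$ and $\chi=\hat q^Tw$, its rate is

$$D(q)=-w^T\nabla\rho^0(q)=-\alpha'(r)+\rho^0(q)\frac{1-\chi^2}{r\chi}.$$

Fix $\nu\in(0,1/2]$ with $\nu<\sup\alpha$, and define

$$q^*(x)=\alpha^{-1}\big(\nu\,a(x)^Tw\big)\,a(x).$$

Then $|q^*(x)|>1$ and $\rho^0(q^*(x))=\nu$. Also $D(q^*(0))<0$, whereas $D(q^*(x))>0$ when $a(x)^Tw$ is small. Fix $\chi_0\in(0,1/2)$ such that the latter inequality holds when $a(x)^Tw=\chi_0$.

Let $y_0=0$. Let $y_1,\dots,y_d$ be the vertices of a regular $(d-1)$-simplex centered at zero in a hyperplane of $\mathbb R^d$, scaled so that $a(y_i)^Tw=\chi_0$. Then $a(y_i)^Ta(y_j)\le\chi_0$ for all $i\ne j$. Put

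$$U_i=y_i+[-\ell,\ell]^d,\qquad U_i^+=y_i+[-2\ell,2\ell]^d.$$

By continuity, we can fix $\ell>0$ so that every choice of $x_i\in U_i^+$, $i=0,\dots,d$, satisfies:

- **(G1)** Any $d$ of the points are affinely independent. If all $d+1$ lie in a hyperplane, then $x_0\in\operatorname{conv}\{x_1,\dots,x_d\}$.
- **(G2)** $a(x_i)^Ta(x_j)<1/2$ for $i\ne j$.
- **(G3)** $D(q^*(x_0))<0$, and $D(q^*(x_i))>0$ for $i\ge1$.

Up to a rotation, these choices depend only on $n$ and $\alpha$. By (G2), any points $q_i$ with $|q_i|>1$ and $\hat q_i\in a(U_i)$ form a separated scene, since $|q_i-q_j|^2>|q_i||q_j|>1$.

When $2\ell/\theta$ is an integer, divide $U_i$ into $N=(2\ell/\theta)^d$ cubic cells of side $\theta$. A *$(\theta,\eta)$-net* of $U_i$ is a set of at least $(1-\eta)N$ points, each within $\theta/4$ of the center of a different cell.

**Proposition 4.** *For each $\eta\in(0,1)$ there are $\kappa,C_\eta,\varepsilon_\eta>0$, depending only on $n$, $\alpha$ and $\eta$, with the following property. If $\mathcal R$ is $\varepsilon$-accurate and $0<\varepsilon\le\varepsilon_\eta$, then there are $s\in[\nu,5/8]$, $\theta\le C_\eta\varepsilon$, and $(\theta,\eta)$-nets $P_i$ of $U_i$ such that every $x\in P_i$ is the normal of a contact $q$ at speed $s$ with:*

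1. *rate at most $-\kappa$ if $i=0$, and at least $\kappa$ if $i\ge1$;*
2. *$\hat q=a(x')$ for some $x'\in U_i$ with $|x'-x|\le\theta/2$.*

*Proof.* Let $e$ be a margin with mean at most $\varepsilon$. Put $\xi=M\varepsilon$, where $M$ is fixed below. We then take $\varepsilon_\eta$ so small that $\xi$ is as small as each step requires.

By compactness, there are $c_*,L_0>0$ and a fixed neighborhood of $q^*(\bigcup_iU_i)$ on which

$$|q|>1,\qquad\min\{\alpha(|q|),\ \hat q^Tw,\ |D(q)|\}\ge c_*,\qquad\rho^0\le\tfrac58,\qquad|\nabla\rho^0|\le L_0,$$

and on which $D$ has the signs in (G3). Fix $K_1$ with $c_*K_1>L_0+1+1/c_*$.

The inverse of $a$ is locally Lipschitz. So there is $K_2$ such that, for $x\in\bigcup_iU_i$, every unit vector within $(K_1+5)\xi$ of $a(x)$ equals $a(x')$ with $|x'-x|\le K_2\xi$. Choose $\theta\in[4K_2\xi,8K_2\xi]$ with $2\ell/\theta$ an integer.

**Step 1: most cells are accurate.** For a cell with center $x$, let $\mathcal B_x$ be the closed ball of radius $(K_1+1)\xi$ about $q^*(x)$. Points $q\in\mathcal B_x$ satisfy $|\hat q-a(x)|\le(K_1+1)\xi$. Call the cell *good* if $e(\hat q)\le\xi$ for all $q\in\mathcal B_x$.

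For any other cell, $e>\xi/2$ on a spherical cap of radius $\xi/2$ that lies within $(K_1+5)\xi$ of $a(x)$. These caps are disjoint for different cells. Hence at most $C\varepsilon/\xi^{d+1}\le CN/M$ cells are not good. Fix $M$ so that this number is at most $\eta N/2$.

**Step 2: each good cell has contacts at most speeds.** For a good cell, (2) gives $\mathcal B_x\subset\mathcal O$ and

$$\rho^0-\xi/c_*\le\rho\le\rho^0\quad\text{on }\mathcal B_x.$$

By Fubini's theorem, there is $q'$ within $\xi$ of $q^*(x)$ such that $g$ is differentiable at $(q'-\tau w,w)$ for almost every $\tau\in[-K_1\xi,K_1\xi]$.

The function $f(\tau)=\rho(q'-\tau w)$ is Lipschitz on this interval. By the choice of $K_1$, it starts above $\nu+\xi$ and ends below $\nu$ if $i=0$. It starts below $\nu$ and ends above $\nu+\xi$ if $i\ge1$.

Set $\kappa=\eta/(4nK_1)$. Let $E$ be the set of $\tau$ at which $g$ is not differentiable or $|f'(\tau)|<\kappa$. Then $f(E)$ has measure at most $2K_1\xi\kappa=\eta\xi/(2n)$. For $s\in[\nu,\nu+\xi]\setminus f(E)$, take the first $\tau$ with $f(\tau)=s$. The point $q=q'-\tau w$ is a contact at speed $s$. Its rate $f'(\tau)$ has the required sign and has absolute value at least $\kappa$.

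**Step 3: one speed serves most cells.** There are at most $nN$ good cells. Averaging over $[\nu,\nu+\xi]$ gives an $s$ that lies in $f(E)$ for at most $\eta N/2$ of them. Thus at least $(1-\eta)N$ cells of each $U_i$ supply a contact at this speed.

**Step 4: location of the normals.** Let $q$ be such a contact, and let $z$ be the unit outer normal of $\mathcal R(q)$ at $v=sw$. By (1) and (2),

$$v-\xi\hat q+y\in\mathcal R(q)\quad\text{whenever }y\perp\hat q,\ |y|\le\tfrac14.$$

Hence $z^Ty\le\xi z^T\hat q$ for all these $y$, which gives $|z-\hat q|\le4\xi$. Both $z$ and $\hat q$ are therefore within $(K_1+5)\xi$ of $a(x)$. Their preimages under $a$ are within $\theta/4$ of the cell center $x$, as required. ∎

### E. Nearly Coplanar Normals

**Proposition 5.** *There are $\eta,\theta_0,C>0$, depending only on the cubes, such that the following holds for $\theta\le\theta_0$. Any $(\theta,\eta)$-nets $P_0,\dots,P_d$ of $U_0,\dots,U_d$ contain affinely independent points $x_i\in P_i$ with*

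$$\operatorname{dist}(x_0,\operatorname{conv}\{x_1,\dots,x_d\})\le C\theta^d.$$

*Proof.* Take $\eta$, $c_1$ and $K_0$ from Lemma 1 in the Appendix. Let $\delta=K\theta^d$, where $K\ge K_0$ is fixed below and $\theta$ is small in terms of $K$. Suppose that no affinely independent choice has distance at most $2\delta$.

For a hyperplane $H$, let $P_i(H)$ be the set of points of $P_i$ within $\delta$ of $H$. Call $H$ *heavy* if every $P_i(H)$ has at least $c_1K$ points. By Lemma 1, the heavy hyperplanes have measure at least $c_1$.

Let $H$ be heavy, and take any $x_i\in P_i(H)$. Their orthogonal projections onto $H$ lie in the cubes $U_i^+$. By (G1), $x_0$ is within $2\delta$ of $\operatorname{conv}\{x_1,\dots,x_d\}$. So, by our supposition, the $d+1$ points lie in a hyperplane, and any $d$ of them span it. Varying $x_d$ while keeping the other points fixed shows that

$$P_d(H)\subset\operatorname{aff}\{x_0,\dots,x_{d-1}\}=\operatorname{aff}\{x_1,\dots,x_d\}.$$

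Call a tuple in $P_1\times\dots\times P_d$ *rich* if its affine hull contains at least $c_1K$ points of $P_d$. We have shown that each heavy hyperplane passes within $\delta$ of all the points of at least $(c_1K)^d$ rich tuples.

Conversely, suppose that $\{x:\omega^Tx=t\}$ passes within $\delta$ of $x_1,\dots,x_d$. Then $|\omega^T(x_i-x_1)|\le2\delta$ for $i=2,\dots,d$. By (G1) and compactness, these differences are uniformly independent. So $\omega$ lies in a set of measure at most $C\delta^{d-1}$, and $t$ lies in an interval of length $2\delta$ for each $\omega$.

Double counting now shows that the number of rich tuples is at least

$$\frac{c_1(c_1K)^d}{C\delta^d}=2\beta N^d,$$

where $\beta>0$ does not depend on $K$ or $\theta$. Let $k$ be given by Lemma 2 for this $\beta$ and $j=d$. Choosing $K>\max\{K_0,k/c_1\}$ contradicts that lemma. ∎

### F. Proofs of the Main Results

*Proof of Theorem 1.* Apply Proposition 4 with the value of $\eta$ from Proposition 5. For small $\varepsilon$, Proposition 5 selects contacts with affinely independent normals and

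$$\operatorname{dist}(x_0,\operatorname{conv}\{x_1,\dots,x_d\})\le C\varepsilon^d.$$

They form a separated scene by (G2). Proposition 3 gives $\Lambda(\mathcal R)\ge c\varepsilon^{-d}$.

Suppose that $\mathcal R(q)=\{v\in\mathbb B:Av\le\beta(q)\}$ with $A$ constant. At a contact, $|v|<1$ and the outer unit normal is unique, so it is a positive multiple of a row of $A$. Thus $A$ has at least $|P_0|\ge c\varepsilon^{-d}$ rows. This proves part 1.

For part 2, take $T=(C/\varepsilon)^{(n-1)/n}$ with $C$ from Proposition 1. Propositions 1 and 2 show that $\mathcal R_T$ is an $\varepsilon$-accurate rule with the required Lipschitz constant. It has at most $(2T+1)^n$ rows. ∎

*Proof of Theorem 2.* Apply Proposition 4 with $\eta$ and $\varepsilon_1$ so small that $\theta\le\ell$ and every ball of radius $\ell/8$ inside $U_i$ meets $P_i$. Choose $x_i\in P_i$ with $|x_i-y_i|\le\ell/8$ for $i\ge1$. Choose $x_0\in P_0$ with $\ell/4\le|x_0|\le\ell/2$. The hyperplane $H=\operatorname{aff}\{x_1,\dots,x_d\}$ contains the centroid of $x_1,\dots,x_d$, so it passes within $\ell/8$ of the origin.

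By equivariance, a rotation fixing $w$ carries the contact with normal $x_0$ to a contact with the same speed and rate. Since $d\ge2$, the rotated normals fill the sphere $\Sigma=\{|x|=|x_0|\}\subset U_0$. The rotated bearings stay in $a(U_0)$, because $|x_0|+\theta/2\le\ell$. So every resulting scene is separated.

The sphere $\Sigma$ meets $H$. By (G1), an intersection point lies in $\operatorname{conv}\{x_1,\dots,x_d\}$, and it is a limit of points of $\Sigma\setminus H$. Proposition 3 therefore applies with arbitrarily small positive distance, and $\Lambda(\mathcal R)=\infty$. ∎

## VI. Comparison with a Joint Treatment of the Constraints

Both obstructions come from the constraint-by-constraint architecture. We show this for comparison, by averaging Steiner points of nested sets, a known device [19].

**Proposition 6.** *For $0<\varepsilon\le1$, there is a rotation-equivariant controller $\tilde\pi$ that satisfies (1) for every obstacle and is $C/\varepsilon$-Lipschitz in $(u,q_1,\dots,q_m)$, uniformly in $m$. Moreover, $|\tilde\pi-u|\le|v-u|$ for every $v\in\mathbb B$ that satisfies all the constraints with slack $\varepsilon$.*

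*Proof.* Define

$$\mathcal D_s=\{y\in2\mathbb B:\hat q_j^T(u+y)\le\alpha(|q_j|)-s\text{ for all }j\},\qquad s^*=\max\{s:\mathcal D_s\ne\emptyset\}.$$

If $s^*<\varepsilon/2$, set $\tilde\pi=0$. Otherwise, for $0\le s\le\varepsilon/2$, the set

$$\mathcal G_s=\{y\in\mathcal D_s:|y|\le\operatorname{dist}(0,\mathcal D_{\varepsilon-s})\}$$

is nonempty, with the convention $\operatorname{dist}(0,\emptyset)=\infty$. Its Steiner point $n\int h_{\mathcal G_s}(\omega)\,\omega\,d\sigma$ belongs to it [20]. Let $\bar y$ be the mean of these points over $s\in[0,\varepsilon/2]$. Let $\tilde\pi$ be the projection of $u+\bar y$ onto $\mathbb B$, multiplied by $\min\{1,2s^*/\varepsilon-1\}$.

Since $u+\bar y$ and zero are feasible, so is $\tilde\pi$. If $v$ is as in the statement, then $v-u\in\mathcal D_\varepsilon$. The multiplier is then one, and $|\tilde\pi-u|\le|\bar y|\le|v-u|$.

For two sets of data, put $h=|u-u'|+(3+\bar\alpha)\max_j|q_j-q_j'|$. Then $\mathcal D_{s+h}\subseteq\mathcal D'_s$, and symmetrically, so $s^*$ changes by at most $h$. Also $\mathcal G_{s+h}\subseteq\mathcal G'_s$, and symmetrically, whenever both sets are defined. The mean support functions thus differ by at most $8h/\varepsilon$, and $|\bar y-\bar y'|\le8nh/\varepsilon$. The Lipschitz bound follows. Equivariance holds by construction. ∎

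## VII. Conclusions

In dimension $n\ge3$, convex constraint-by-constraint reshaping with mean margin $\varepsilon$ has optimal Lipschitz constant of order $\varepsilon^{-(n-1)}$. The constant-matrix architecture of [1] attains this order when its rows are integer directions. Its dependence on a frame cannot be removed, since accurate equivariant rules have unbounded acceleration.

Two questions remain open. One is the exponent for uniform accuracy, which lies between $n-1$ and $n$. The other is whether the optimal order can be reached by a matrix in which any $n$ rows are independent.

## Appendix: Technical Lemmas on Nets and Hyperplanes

Let $P_i$ be $(\theta,\eta)$-nets of the cubes of Section V-D. Hyperplanes $\{x\in\mathbb R^d:\omega^Tx=t\}$ are measured by $d\omega\,dt$, where $d\omega$ is the uniform probability measure on the sphere. Constants denoted by $C$ depend only on the cubes.

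**Lemma 1.** *There are $\eta,c_1,K_0>0$, depending only on the cubes, such that the following holds for $K\ge K_0$ and all $\theta$ small enough in terms of $K$. The hyperplanes that pass within $\delta=K\theta^d$ of at least $c_1K$ points of each $P_i$ have measure at least $c_1$.*

*Proof.* Let $Rf(H)$ be the integral of $f$ over $H$. For bounded, compactly supported $f$ and $d\ge2$, the backprojection formula [21, Ch. II] gives

$$\int|Rf|^2\,d\omega\,dt=c_d\,\mathcal E(f,f),\qquad\mathcal E(f,f')=\iint\frac{f(x)f'(y)}{|x-y|}\,dx\,dy,\tag{6}$$

where $c_d>0$ depends only on $d$.

Since $d\ge2$, we may assume $\delta\le\theta/8$. Let $f_i$ spread mass $\theta^d$ uniformly over the $\delta$-ball about each point of $P_i$. Let $U_i'$ be the union of the occupied cells. Then $f_i-1_{U_i'}=\sum_Qf_Q$, where $f_Q$ is supported in the cell $Q$, has integral zero, and has $\|f_Q\|_1\le2\theta^d$.

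Direct integration gives $\mathcal E(f_Q,f_Q)\le C\theta^{2d}/\delta$. For distinct cells whose centers are at distance $r$,

$$|\mathcal E(f_Q,f_{Q'})|\le C\theta^{2d+1}/r^2.$$

For $r\le4\sqrt d\,\theta$, this holds because the potential of $|f_Q|$ is at most $C\theta^{d-1}$ outside $Q$. For larger $r$, it follows from $\int f_Q=0$ and the gradient bound for $1/|x-y|$.

The diagonal terms sum to at most $C/K$, and the others to at most $C\theta\log(1/\theta)$. The indicator of $U_i\setminus U_i'$ has energy at most $C\eta$. Hence (6) gives

$$\int|Rf_i-R1_{U_i}|^2\,d\omega\,dt\le C\big(K^{-1}+\eta+\theta\log(1/\theta)\big).\tag{7}$$

The points $y_0,\dots,y_d$ lie in one hyperplane. So the hyperplanes passing within $\ell/2$ of all of them form a set $\mathcal H$ of positive measure. On $\mathcal H$, every $R1_{U_i}$ is at least some fixed $2m_0>0$.

Take $\eta$, $1/K$ and $\theta$ small. By (7) and Chebyshev's inequality, $Rf_i\ge m_0$ for all $i$ on at least half of $\mathcal H$. A single $\delta$-ball contributes at most $C\theta^d/\delta=C/K$ to $Rf_i$. Each of these hyperplanes therefore meets at least $m_0K/C$ balls of each net. ∎

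The second lemma is a colored form of Beck's theorem [15]; compare [16]. We use the Szemerédi–Trotter theorem [14]: for $k\ge2$, a set of $M$ points in the real plane has $O(M^2/k^3+M/k)$ lines containing at least $k$ of them. By generic projection, the same bound holds in any real projective space.

**Lemma 2.** *Let $1\le j\le d$, let $i_1,\dots,i_j$ be distinct indices, and let $\beta>0$. There are $k$ and $\theta_1$, depending only on the cubes and $\beta$, such that the following holds for $\theta\le\theta_1$. At most $\beta N^j$ tuples in $P_{i_1}\times\dots\times P_{i_j}$ have an affine hull containing more than $k$ points of $P_{i_j}$.*

*Proof.* We use induction on $j$. For $j=1$, take $k=1$. Let $j\ge2$, and suppose that more than $\beta N^j$ tuples violate the bound for a given $k$. Write such a tuple as $(x',x_{j-1},x_j)$, where $x'$ consists of its first $j-2$ points.

Apply the induction hypothesis twice with $\beta/4$. It gives $k_0$, independent of $k$, such that after discarding at most $\beta N^j/2$ tuples:

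- $\operatorname{aff}(x',x_{j-1})$ contains at most $k_0$ points of $P_{i_{j-1}}$;
- $\operatorname{aff}(x',x_j)$ contains at most $k_0$ points of $P_{i_j}$.

Fix a prefix $x'$ shared by at least $\beta N^2/2$ of the remaining tuples. Project centrally from $\operatorname{aff}(x')$; for $j=2$, no projection is needed. The last two entries of these tuples map into a set $Y$ of at most $2N$ points. They give at least $\beta N^2/(2k_0^2)$ distinct ordered pairs, each consisting of two different points by (G1).

A line in the image corresponds to a flat of dimension $j-1\le d-1$. Such a flat meets at most $C\theta^{1-d}\le C\theta N$ cells. Summing the Szemerédi–Trotter bound dyadically, we find that at most $C(1/k_1+\theta)N^2$ pairs lie on lines with more than $k_1$ points of $Y$.

Choose $k_1$ large and $\theta_1$ small in terms of $\beta$ and $k_0$. Then at least half of our pairs lie on lines with at most $k_1$ points. They span at least $\beta N^2/(4k_0^2k_1^2)$ lines. So the image of some $x_{j-1}$ lies on at least $\beta N/(4k_0^2k_1^2)$ of these lines.

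Each corresponding flat contains more than $k$ points of $P_{i_j}$. Any two of the flats meet exactly in $\operatorname{aff}(x',x_{j-1})$, which misses $P_{i_j}$ by (G1). Since $|P_{i_j}|\le N$, it follows that $k<4k_0^2k_1^2/\beta$. Any larger $k$ proves the lemma. ∎
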